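# A Short Convergence Proof for Accelerated Factored Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Cao and Gu (2020) gave a local accelerated rate for their accelerated factored gradient descent (AFGD). The method minimizes $\mathcal L(UU^\top)$, where $\mathcal L$ is restricted $\mu$-strongly convex and restricted smooth and the optimal factor $U^*$ has full column rank $r$. We prove their guarantee, with their algorithm, parameters and initialization radius, from one elementary lemma and one induction.

Our proof requires the symmetric part of $\nabla\mathcal L(U^*U^{*\top})$ to have all eigenvalues above $-\mu\sigma_r^2(U^*)$, and the small constant in the parameters to be small relative to this margin. Both requirements hold for the original constant when that matrix is positive semidefinite, which the original proof needs implicitly. A two-dimensional example shows that the eigenvalue threshold cannot be lowered. In the positive semidefinite case, retuning the parameters also reduces the dependence of the iteration bound on the condition number of $U^*$ from cubic to linear.

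## 1 Introduction

Low-rank estimation problems such as matrix regression take the form

$$\min_{M\in\mathbb R^{d\times d}}\mathcal L(M)\quad\text{subject to}\quad M\succeq0,\ \operatorname{rank}(M)\le r. \tag{1.1}$$

Writing $M=UU^\top$ removes the constraints and gives

$$\min_{U\in\mathbb R^{d\times r}}\mathcal G(U):=\mathcal L(UU^\top). \tag{1.2}$$

Since $\mathcal G(UQ)=\mathcal G(U)$ for orthogonal $Q$, the function $\mathcal G$ is generally not convex even near a minimizer. Zhou, Cao and Gu (2020), henceforth ZCG, obtain acceleration by keeping the iterates in the closed convex cone

$$\Omega(U_0)=\{U\in\mathbb R^{d\times r}:U_0^\top U\succeq0\},$$

where $U_0$ is the initial point. The proof of their main result, ZCG Theorem 4.2, uses seventeen lemmas, four of them quoted from other papers. Much of it converts between the Euclidean distance and the distance modulo rotations.

We show that these conversions are unnecessary. Our contributions are as follows.

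- **A short proof.** We align the minimizer with $U_0$ once and then work in one Euclidean ball. Strong convexity on the part of $\Omega(U_0)$ in this ball follows from a midpoint formula for $UU^\top-VV^\top$. The iterates stay in the ball because the rotation step of AFGD never increases the distance to $U_0$. We need neither perturbation theory for the polar decomposition nor a quadratic growth bound modulo rotations.
- **An explicit condition at the optimum.** Our proof uses the eigenvalue condition (4.3). It is weaker than what the original proof uses, and it is automatic if $U^*U^{*\top}$ minimizes $\mathcal L$ over the whole positive semidefinite cone. We show that optimality for (1.1) alone does not imply the guarantee.
- **A better rate.** The original conversions lose a factor $\kappa^4$ in the strong convexity modulus, where $\kappa$ is the condition number of $U^*$. When the symmetrized gradient at the optimum is positive semidefinite, avoiding this loss lets us retune AFGD so that $\kappa^3$ in the local iteration bound becomes $\kappa$.

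Section 2 discusses earlier work, Section 3 recalls the algorithm, and Section 4 states the results. All of them are proved in Appendices A and B.

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_r(\cdot)$ for the $r$-th largest singular value, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The relation $A\succeq0$ includes symmetry of $A$. We set $D(U,V)=\min_Q\|UQ-V\|_F$, where $Q$ ranges over $r\times r$ orthogonal matrices.

## 2 Related Work

**Accelerated factored methods.** Bhojanapalli et al. (2016) analyzed factored gradient descent without momentum. Li and Lin (2017) accelerated it by constraining an $r\times r$ submatrix of $U$ to be positive definite. Both they and ZCG derive strong convexity from the polar perturbation theorem of Li (1995), together with a lower bound on $\|UU^\top-VV^\top\|_F$ in terms of $D(U,V)$, as in Tu et al. (2016). Our proof uses neither result.

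We do borrow two ideas from Li and Lin. One is to bound the curvature term by comparing the gradient of $\mathcal L$ with its value at the optimum. The other is to localize iterates through convex combinations. Our potential function is that of ZCG, and its one-step decrease is the classical calculation of Nesterov (2004).

**Geometry of the factorization.** The directions $H$ with $U_0^\top H$ symmetric form the horizontal space at $U_0$ in the quotient geometry of Journée et al. (2010) and Massart and Absil (2020). The trace identity (B.3) for such directions is well known and occurs, for example, in the arguments of Tu et al. (2016) and Ge et al. (2017). For twice differentiable losses, Luo and García Trillos (2022) prove local geodesic strong convexity, and Cui and Xu (2026) obtain local strong convexity by penalizing the asymmetry of $U^{*\top}U$. We apply the identity to finite differences at the algorithm's own anchor $U_0$, so no Hessian or manifold is needed. Conditions that compare the gradient with $\mu$ times the $r$-th singular value of the solution, in the spirit of (4.3), appear in Ha et al. (2020).

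## 3 The Algorithm

Given a singular value decomposition $U^\top U_0=A\Sigma B^\top$, the Procrustes alignment of $U$ with $U_0$ is $\Pi_{U_0}(U)=UAB^\top$. It satisfies

$$\Pi_{U_0}(U)\in\Omega(U_0),\qquad \mathcal G(\Pi_{U_0}(U))=\mathcal G(U),\qquad \|\Pi_{U_0}(U)-U_0\|_F=D(U,U_0)\le\|U-U_0\|_F. \tag{3.1}$$

Indeed, $U_0^\top UAB^\top=B\Sigma B^\top\succeq0$. Also, $\langle UQ,U_0\rangle=\operatorname{tr}(B^\top Q^\top A\Sigma)\le\operatorname{tr}\Sigma$ for every orthogonal $Q$, with equality at $Q=AB^\top$.

**Algorithm 1 (AFGD, due to ZCG).** Given $U_0$, parameters $\eta,\gamma>0$ and a tolerance $\epsilon_S\ge0$, set $\alpha=\sqrt{\eta\gamma}$ and $X_0=V_0=U_0$. For $k=0,1,\dots$:

1. Set $Y_k=(X_k+\alpha V_k)/(1+\alpha)$.
2. Set $V'_{k+1}=(1-\alpha)V_k+\alpha Y_k-(\alpha/\gamma)\nabla\mathcal G(Y_k)$.
3. Find $V_{k+1}\in\Omega(U_0)$ within Frobenius distance $\epsilon_S$ of the Euclidean projection of $V'_{k+1}$ onto $\Omega(U_0)$.
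4. Set $X'_{k+1}=Y_k-\eta\nabla\mathcal G(Y_k)$ and $X_{k+1}=\Pi_{U_0}(X'_{k+1})$.

By (3.1) and convexity, $X_k,V_k,Y_k\in\Omega(U_0)$ for all $k$. ZCG implement step 3 by an inner solver, ACCPROJ, whose cost they bound in a separate theorem. Our convergence results hold for any implementation of that step.

## 4 Main Results

**Assumption 4.1.** The loss $\mathcal L$ is differentiable. There are $0<\mu\le L$ such that all positive semidefinite $M,M'$ of rank at most $r$ satisfy

$$\mathcal L(M')\ge\mathcal L(M)+\langle\nabla\mathcal L(M),M'-M\rangle+\frac\mu2\|M'-M\|_F^2, \tag{4.1}$$

$$\|\nabla\mathcal L(M')-\nabla\mathcal L(M)\|_F\le L\|M'-M\|_F. \tag{4.2}$$

Moreover, $U^*$ is a global minimizer of (1.2) with $\sigma_r(U^*)>0$.

We abbreviate

$$M^*=U^*U^{*\top},\qquad\sigma=\sigma_r(U^*),\qquad s=\|U^*\|_2,\qquad\kappa=s/\sigma,\qquad\widehat L=L+\|\nabla\mathcal L(M^*)\|_2/s^2.$$

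Let $S(U)$ be the symmetric part of $\nabla\mathcal L(UU^\top)$, so that $\nabla\mathcal G(U)=2S(U)U$, and let $S^*=S(U^*)$. Our condition at the optimum is

$$m:=\mu\sigma^2+\lambda_{\min}(S^*)>0. \tag{4.3}$$

Since $2S^*U^*=\nabla\mathcal G(U^*)=0$, we always have $m\le\mu\sigma^2$, with equality exactly when $S^*\succeq0$. Equality holds if $\nabla\mathcal L(M^*)=0$. It also holds if $M^*$ minimizes $\mathcal L$ over all positive semidefinite matrices, as one sees by differentiating $\mathcal L(M^*+txx^\top)$ at $t=0^+$.

We first state the guarantee for a range of parameters.

**Theorem 4.2.** Suppose that Assumption 4.1 and (4.3) hold. Let

$$0<\gamma\le m,\qquad0<\eta\le\frac1{7\widehat Ls^2},\qquad0<\rho\le\frac m{144Ls},$$

and let $U_0$ and $\epsilon,\epsilon_S\ge0$ satisfy

$$D(U_0,U^*)\le\frac{\alpha\rho}2,\qquad\epsilon\le\gamma\rho^2,\qquad\gamma\epsilon_S(2\rho+\epsilon_S)\le\alpha\epsilon. \tag{4.4}$$

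Then for every $k\ge0$, Algorithm 1 satisfies

$$\mathcal G(X_k)-\mathcal G(U^*)\le(1-\sqrt{\eta\gamma})^k\Delta_{\mathcal G}+\frac\epsilon2, \tag{4.5}$$

where $\Delta_{\mathcal G}=\mathcal G(U_0)-\mathcal G(U^*)+\frac\gamma2D^2(U_0,U^*)$. In particular, if $\epsilon>0$, the gap is at most $\epsilon$ once $k\ge\alpha^{-1}\log(2\Delta_{\mathcal G}/\epsilon)$.

Substituting the parameters of ZCG gives their main theorem. We take its formulation and constants from their supplement (Sections A.2, A.4, B.2 and C.4).

**Corollary 4.3 (ZCG Theorem 4.2 and Corollary 4.3, with (4.3) made explicit).** Suppose that Assumption 4.1 and (4.3) hold, and let $0<c\le m/(600\mu\sigma^2)$. Set

$$\gamma=\frac{c\mu\sigma_r^6(U_0)}{\|U_0\|_2^4},\qquad\eta=\frac c{L\|U_0\|_2^2+\|\nabla\mathcal L(U_0U_0^\top)\|_2},\qquad C_{\rm R}=\frac{c\mu\sigma^7}{\widehat Ls^6},\qquad C_{\rm ini}=\frac{c^2\mu^{3/2}\sigma^{10}}{\widehat L^{3/2}s^9}.$$

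Suppose that

$$D(U_0,U^*)\le C_{\rm ini},\qquad0<\epsilon\le16\gamma C_{\rm R}^2,\qquad\epsilon_S\le\min\Big\{\frac{\alpha\epsilon}{4\sqrt c\,\gamma\sigma},\frac{\sqrt c\,\sigma}2\Big\}.$$

Then (4.5) holds. For fixed $c$, accuracy $\epsilon$ is reached in $O\big(\kappa^3(\widehat L/\mu)^{1/2}\log(2\Delta_{\mathcal G}/\epsilon)\big)$ iterations.

**Remark 4.4.** ZCG take $c\le1/84000$. Every such $c$ is allowed above when $S^*\succeq0$, and even when $S^*\succeq-0.99\mu\sigma^2I$. Their restriction on $\epsilon$ implies $\epsilon\le\gamma C_{\rm R}^2/2$, as recorded in their Lemma B.4, so our range of $\epsilon$ contains theirs.

Taking the largest parameters in Theorem 4.2 gives a faster rate from a larger neighborhood.

**Corollary 4.5.** Suppose that Assumption 4.1 holds and $S^*\succeq0$. Take $\gamma=\mu\sigma^2$, $\eta=1/(7\widehat Ls^2)$ and $\rho=\mu\sigma/(144L\kappa)$. Let $\epsilon>0$ and $\epsilon_S$ satisfy the last two conditions in (4.4). If

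$$D(U_0,U^*)\le\frac{\mu^{3/2}\sigma}{800L\widehat L^{1/2}\kappa^2},$$

then $\mathcal G(X_k)-\mathcal G(U^*)\le\epsilon$ for all $k\ge\kappa(7\widehat L/\mu)^{1/2}\log(2\Delta_{\mathcal G}/\epsilon)$.

The next result shows that the guarantee can fail when $m$ is negative, however slightly.

**Proposition 4.6.** Let $\tau,\delta\in(0,1)$, $d=2$ and $r=1$. There is a loss satisfying Assumption 4.1 with

$$\mu=1-\tau,\qquad L=1+\tau,\qquad\widehat L=2+\tau,\qquad\sigma=s=1,\qquad m=-\tau,$$

and a point $U_0$ with $D(U_0,U^*)\le2\delta$ and $\mathcal G(U_0)>\mathcal G(U^*)$, such that Algorithm 1 with exact projections and any $\eta,\gamma>0$ gives $X_k=U_0$ for all $k$.

**Remark 4.7.** In this example $C_{\rm ini}$ does not depend on $\delta$, and exact projections meet every tolerance. Choosing first $\delta$ and then $\epsilon$ small therefore violates (4.5) for large $k$.

The supplement of ZCG asks only that $U^*$ be optimal. If this means optimal over the positive semidefinite cone, as in Li and Lin (2017), then Corollary 4.3 is their theorem with no added hypothesis. If it means optimal only for (1.1), the statement needs a further condition, and we do not claim it without one.

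In either case we cover every instance on which their argument is valid. Their inequality (C.6), taken at $V=U^*$, says that $\langle S^*,HH^\top\rangle\ge0$ for all small $H$, which forces $S^*\succeq0$.

## 5 Conclusion

Under Assumption 4.1 and (4.3), the factored objective is smooth near the aligned minimizer and strongly convex on the nearby part of $\Omega(U_0)$. The rotation step of AFGD preserves the objective and maps every ball centered at $U_0$ into itself. With these two facts, Nesterov's calculation gives the local accelerated rate.

## A Proof of Main Results

We use three textbook facts.

- A perturbation $E$ changes each singular value of a matrix by at most $\|E\|_2$.
- Euclidean projection onto a closed convex set is nonexpansive.
- If $\nabla f$ is $\beta$-Lipschitz on a convex set, then $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac\beta2\|x-y\|^2$ on that set. We call this the descent inequality.

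In Sections A.1 to A.3 we replace $U^*$ by $\Pi_{U_0}(U^*)$, which changes none of the quantities in the statements. By (3.1), we then have $U^*\in\Omega(U_0)$ and $\|U_0-U^*\|_F=D(U_0,U^*)$.

### A.1 Proof of Theorem 4.2

Define

$$\beta=7\widehat Ls^2,\qquad R=\frac m{24Ls},\qquad\mathcal N=\{U:\|U-U^*\|_F\le R\}.$$

Our only lemma is the following. It is proved in Appendix B.

**Lemma A.1.** Suppose that Assumption 4.1 and (4.3) hold and that $U_0\in\mathcal N$. Then $\nabla\mathcal G$ is $\beta$-Lipschitz on $\mathcal N$, and all $U,V\in\mathcal N\cap\Omega(U_0)$ satisfy

$$\mathcal G(U)\ge\mathcal G(V)+\langle\nabla\mathcal G(V),U-V\rangle+\frac m2\|U-V\|_F^2. \tag{A.1}$$

*Proof of Theorem 4.2.* The hypotheses give $6\rho\le R$ and $\gamma<\beta\le1/\eta$. Hence $\alpha<1$ and $\|U_0-U^*\|_F\le\rho$, so Lemma A.1 applies. Let

$$\Phi_k=\mathcal G(X_k)-\mathcal G(U^*)+\frac\gamma2\|V_k-U^*\|_F^2.$$

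We show by induction that

$$\|X_k-U_0\|_F\le2\rho\qquad\text{and}\qquad\Phi_k\le\gamma\rho^2/2. \tag{A.2}$$

For $k=0$, the first bound is trivial. The descent inequality at $U^*$ gives the second, since $\Phi_0\le\frac{\beta+\gamma}2(\alpha\rho/2)^2\le\alpha^2\rho^2/(4\eta)=\gamma\rho^2/4$.

Assume (A.2) for $k$, and write $g=\nabla\mathcal G(Y_k)$ and $W=(1-\alpha)V_k+\alpha Y_k$. Since $X_k+\alpha V_k=(1+\alpha)Y_k$ and $\alpha^2/\gamma=\eta$, we have

$$Y_k=(1-\alpha)X_k+\alpha W,\qquad X'_{k+1}=(1-\alpha)X_k+\alpha V'_{k+1}. \tag{A.3}$$

**The step takes place in $\mathcal N$.** The bound on $\Phi_k$ gives $\|V_k-U^*\|_F\le\rho$. Thus $X_k$, $V_k$ and their convex combination $Y_k$ lie within $2\rho$ of $U_0$, and so within $3\rho$ of $U^*$. Because $\nabla\mathcal G(U^*)=0$, we have $\eta\|g\|_F\le\eta\beta\cdot3\rho\le3\rho$. Therefore $X'_{k+1}\in\mathcal N$ as well.

**The potential contracts before projection.** By (3.1) and the descent inequality,

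$$\mathcal G(X_{k+1})=\mathcal G(X'_{k+1})\le\mathcal G(Y_k)-\frac\eta2\|g\|_F^2.$$

Expanding the square with $V'_{k+1}=W-(\alpha/\gamma)g$ gives

$$\frac\gamma2\|V'_{k+1}-U^*\|_F^2=\frac\gamma2\|W-U^*\|_F^2+\alpha\langle g,U^*-W\rangle+\frac\eta2\|g\|_F^2.$$

By (A.3), $\alpha(U^*-W)=(1-\alpha)(X_k-Y_k)+\alpha(U^*-Y_k)$. Adding the two displays, we obtain

$$\begin{aligned}
\mathcal G(X_{k+1})+\frac\gamma2\|V'_{k+1}-U^*\|_F^2
&\le(1-\alpha)\Big[\mathcal G(Y_k)+\langle g,X_k-Y_k\rangle+\frac\gamma2\|V_k-U^*\|_F^2\Big]\\
&\quad+\alpha\Big[\mathcal G(Y_k)+\langle g,U^*-Y_k\rangle+\frac\gamma2\|Y_k-U^*\|_F^2\Big]\\
&\le\mathcal G(U^*)+(1-\alpha)\Phi_k,
\end{aligned}\tag{A.4}$$

where the first inequality uses convexity of the squared norm, and the second uses $\gamma\le m$ and (A.1) for the pairs $(X_k,Y_k)$ and $(U^*,Y_k)$.

**Rotation and projection preserve (A.2).** Since $\mathcal G(X_{k+1})\ge\mathcal G(U^*)$, inequality (A.4) gives $\|V'_{k+1}-U^*\|_F\le\rho$. By (3.1) and (A.3),

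$$\|X_{k+1}-U_0\|_F\le\|X'_{k+1}-U_0\|_F\le(1-\alpha)\|X_k-U_0\|_F+\alpha\|V'_{k+1}-U_0\|_F\le2\rho.$$

Projection onto $\Omega(U_0)$ is nonexpansive and fixes $U^*$, so $\|V_{k+1}-U^*\|_F\le\|V'_{k+1}-U^*\|_F+\epsilon_S$. Squaring this and using (A.4) and (4.4), we get

$$\Phi_{k+1}\le(1-\alpha)\Phi_k+\frac\gamma2\epsilon_S(2\rho+\epsilon_S)\le(1-\alpha)\Phi_k+\frac{\alpha\epsilon}2\le\frac{\gamma\rho^2}2. \tag{A.5}$$

This closes the induction. Iterating (A.5) yields $\Phi_k\le(1-\alpha)^k\Phi_0+\epsilon/2$. Since $\Phi_0=\Delta_{\mathcal G}$, we have (4.5). The iteration bound follows from $1-\alpha\le e^{-\alpha}$. □

### A.2 Proof of Corollary 4.3

*Proof of Corollary 4.3.* We check the hypotheses of Theorem 4.2 with $\rho=4C_{\rm R}$. Note that $c\le1/600$, that $C_{\rm ini}\le cC_{\rm R}\le c^2\sigma$, and that

$$\rho\le\frac{4c\mu\sigma^2}{Ls}\le\frac m{150Ls}.$$

Since $\|U_0-U^*\|_F\le c^2\sigma$, the ratios $\sigma_r(U_0)/\sigma$ and $\|U_0\|_2/s$ lie in $[1-c^2,1+c^2]$, and $\|U_0U_0^\top-M^*\|_F\le3c^2s^2$. By (4.2), the denominator of $\eta$ then differs from $\widehat Ls^2$ by at most $6c^2Ls^2$. So $\gamma$ and $\eta$ are within a factor $2$ of $c\mu\sigma^2/\kappa^4$ and $c/(\widehat Ls^2)$, respectively. It follows that $\gamma\le m$, that $\eta\le1/(7\widehat Ls^2)$, and that

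$$\alpha\ge\frac c{2\kappa^3}\Big(\frac\mu{\widehat L}\Big)^{1/2}=\frac{C_{\rm ini}}{2C_{\rm R}}. \tag{A.6}$$

Thus $D(U_0,U^*)\le C_{\rm ini}\le\alpha\rho/2$. Finally, $\epsilon\le\gamma\rho^2$ by hypothesis, and

$$\gamma\epsilon_S(2\rho+\epsilon_S)\le\gamma\epsilon_S\big(8c+\sqrt c/2\big)\sigma\le4\sqrt c\,\gamma\sigma\epsilon_S\le\alpha\epsilon.$$

Theorem 4.2 now gives (4.5), and (A.6) gives the iteration bound. □

### A.3 Proof of Corollary 4.5

*Proof of Corollary 4.5.* Here $m=\mu\sigma^2$ and $\alpha^{-1}=\kappa(7\widehat L/\mu)^{1/2}$. Since $288\sqrt7<800$, the stated radius is at most $\alpha\rho/2$, so Theorem 4.2 applies. □

### A.4 Proof of Proposition 4.6

*Proof of Proposition 4.6.* Let $\varphi(x)=ax^2e^{-x^2}$, with $a>0$ small enough that $|\varphi''|\le\tau$ on $\mathbb R$. Then $\varphi$ is positive except at $0$, and $\varphi(0)=\varphi'(0)=\varphi'(1)=0$. Define

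$$\mathcal L(M)=\frac12\|M-I\|_F^2+\delta^4\varphi(M_{22}/\delta^2).$$

Its Hessian has eigenvalues in $[1-\tau,1+\tau]$ everywhere, which gives (4.1) and (4.2). For $u\in\mathbb R^2$,

$$\mathcal G(u)=\frac12+\frac12(\|u\|_2^2-1)^2+\delta^4\varphi(u_2^2/\delta^2).$$

The minimizers are $U^*=\pm(1,0)^\top$, and $\nabla\mathcal L(M^*)=\operatorname{diag}(0,-1)$. This gives the stated constants.

The point $U_0=(\sqrt{1-\delta^2},\delta)^\top$ is not optimal and lies within $2\delta$ of $(1,0)^\top$. It satisfies $\nabla\mathcal G(U_0)=0$, because $\|U_0\|_2=1$ and $\varphi'(1)=0$. The exact projection and $\Pi_{U_0}$ both fix $U_0$, so every iterate equals $U_0$. □

## B Proof of Lemma A.1

*Proof of Lemma A.1.* Since $m\le\mu\sigma^2$, we have $R\le\sigma/24$. For $U,V\in\mathcal N$, let $H=U-V$ and let $Z=(U+V)/2\in\mathcal N$ be the midpoint. Both claims come from the identity

$$UU^\top-VV^\top=ZH^\top+HZ^\top. \tag{B.1}$$

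**Smoothness.** We have $2\|Z\|_2\le2(s+R)\le3s$, so (B.1) and (4.2) give

$$\|S(U)-S(V)\|_F\le3Ls\|H\|_F,\qquad\text{and in particular}\qquad\|S(V)-S^*\|_2\le3LsR. \tag{B.2}$$

Since $\nabla\mathcal G(U)-\nabla\mathcal G(V)=2[S(U)-S(V)]U+2S(V)H$, we obtain

$$\|\nabla\mathcal G(U)-\nabla\mathcal G(V)\|_F\le\big[6Ls(s+R)+6LsR+2\|S^*\|_2\big]\|H\|_F\le\beta\|H\|_F.$$

**Strong convexity.** If $U,V$ also lie in $\Omega(U_0)$, then $U_0^\top H$ is symmetric, so its square has nonnegative trace. Therefore

$$\|U_0H^\top+HU_0^\top\|_F^2=2\|U_0H^\top\|_F^2+2\operatorname{tr}\big[(U_0^\top H)^2\big]\ge2(\sigma-R)^2\|H\|_F^2. \tag{B.3}$$

As $\|Z-U_0\|_2\le2R$, comparing (B.1) with (B.3) gives

$$\|UU^\top-VV^\top\|_F\ge\big[\sqrt2(\sigma-R)-4R\big]\|H\|_F\ge\sqrt2(\sigma-4R)\|H\|_F. \tag{B.4}$$

Now substitute $UU^\top-VV^\top=VH^\top+HV^\top+HH^\top$ into the linear term of (4.1). This yields

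$$\begin{aligned}
\mathcal G(U)-\mathcal G(V)-\langle\nabla\mathcal G(V),H\rangle
&\ge\langle S(V),HH^\top\rangle+\frac\mu2\|UU^\top-VV^\top\|_F^2\\
&\ge\big[\lambda_{\min}(S^*)-3LsR+\mu(\sigma-4R)^2\big]\|H\|_F^2\\
&\ge(m-11LsR)\|H\|_F^2,
\end{aligned}$$

where the second inequality uses (B.2) and (B.4), and the third uses $\mu\sigma\le Ls$. Since $11LsR=11m/24\le m/2$, we obtain (A.1). □
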